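# Approximate Policy Iteration Schemes: The Price of a Deterministic Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

We study schemes for discounted Markov Decision Processes that call an $\epsilon$-approximate greedy operator and play the returned policies in an order that does not depend on the visited states. Let $H=1/(1-\gamma)$. Scherrer (2014) proved that the output of PSDP$_\infty$ has loss $O(CH^2\epsilon\log\frac1\epsilon)$, simultaneously for all initial distributions whose concentrability constant satisfies $C_{\pi_*}\le C$. We determine how far such a simultaneous guarantee can be improved, in the worst case over finite state and action spaces, for fixed $\gamma$ and $C>1$ and as $\epsilon\to0$.

1. If the output is a deterministic sequence and the operator uses a fixed sampling distribution, PSDP$_\infty$ is optimal, including the logarithm and the leading constant. This holds against schemes that know the model and have unlimited memory and calls.
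2. Drawing the output among $R$ sequences, for fixed $R$, divides the optimal loss asymptotically by exactly $R$. With unrestricted randomization the optimal loss is $CH\epsilon$.
3. Sampling along trajectories, as Conservative Policy Iteration does, removes the logarithm for deterministic sequences but leaves the order $CH^2\epsilon$.
4. In a game with an adaptive opponent, under fixed sampling, randomization and knowledge of the initial distribution gain at most a factor $O(\log m)$ over the PSDP$_\infty$ bound, for any budget of $m=\epsilon^{-o(1)}$ calls.

## 1 Introduction

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a finite Markov Decision Process (MDP) with rewards $r:\mathcal S\to[0,1]$ and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. A *policy* is a map $\pi:\mathcal S\to\mathcal A$. It has a transition matrix $P_\pi$ and a Bellman operator $T_\pi v=r+\gamma P_\pi v$. The optimal value $v_*$ is the fixed point of $Tv=\max_\pi T_\pi v$, and $\pi_*$ denotes a fixed optimal policy.

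Given a distribution $\rho$ and a function $v\in[0,H]^{\mathcal S}$, an *approximate greedy operator* returns a policy $\pi=\mathcal G_\epsilon(\rho,v)$ such that

$$\rho\,(Tv-T_\pi v)\le\epsilon. \tag{1}$$

A scheme receives a sampling distribution $\nu$, and its output is evaluated from an initial distribution $\mu$. The constant $C_{\pi_*}$ is the smallest $C$ for which

$$d_{\pi_*,\mu}:=(1-\gamma)\,\mu\,(I-\gamma P_{\pi_*})^{-1}\le C\nu .$$

We call $\mu$ *$C$-covered* when this inequality holds.

Scherrer (2014) compared four schemes built on (1):

- Approximate Policy Iteration (API; Bertsekas & Tsitsiklis, 1996);
- Conservative Policy Iteration (CPI; Kakade & Langford, 2002);
- Non-Stationary Policy Iteration (NSPI; Scherrer & Lesner, 2012);
- PSDP$_\infty$, an infinite-horizon form of Policy Search by Dynamic Programming (Bagnell et al., 2003).

The comparison favours PSDP$_\infty$, for which it gives two loss bounds, of orders

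$$C^{(1)}_{\pi_*}H\epsilon\qquad\text{and}\qquad C_{\pi_*}H^2\epsilon\log\tfrac1\epsilon. \tag{2}$$

Here $C^{(1)}_{\pi_*}$ is a discounted average of per-step density ratios, and it can be arbitrarily larger than $C_{\pi_*}$. None of the four schemes takes $\mu$ as an input, so one output satisfies its bounds for all $\mu$ at once.

In (2), the better constant costs a factor $H\log\frac1\epsilon$. Our aim is to find out whether this factor comes from the proof, from the algorithm, or from the problem. Section 2 describes the class of schemes we consider. Section 3 gives matching lower and upper bounds for this class. Section 4 adds an opponent, and Section 5 discusses the scope of the results. The proofs, which are self-contained, are in the appendices.

## 2 Algorithms

**Schedules.** A *schedule* over a set $\Pi$ of policies is a sequence $\sigma=(\sigma^0,\sigma^1,\dots)$ of elements of $\Pi$, where $\sigma^t$ acts at time $t$. An *$R$-schedule* is a distribution on at most $R$ schedules. One of them is drawn before the run, independently of the initial state, and $v_\sigma$ denotes the expected value. For $R=\infty$ any distribution is allowed.

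API, NSPI and PSDP$_\infty$ output 1-schedules. The stochastic mixtures of CPI are $\infty$-schedules with i.i.d. terms.

**Sampling.** Under *fixed sampling*, every call to the operator uses $\rho=\nu$, as in API, NSPI and PSDP$_\infty$. Under *roll-in sampling*, $\rho$ may be any mixture of distributions $\nu P_{\pi_1}\cdots P_{\pi_t}$, with $t\ge0$ and arbitrary policies $\pi_i$. This includes the occupancy measures used by CPI.

**PSDP$_\infty$.** Starting from $v_0=r$, this scheme iterates

$$\pi_k=\mathcal G_\epsilon(\nu,v_{k-1}),\qquad v_k=T_{\pi_k}v_{k-1}. \tag{3}$$

Its $k$-th output is any schedule that begins with $\pi_k,\pi_{k-1},\dots,\pi_1$.

**PSDP$_\infty(n,R)$.** This variation runs (3) for $n+R-1$ iterations. It returns the $R$-schedule that plays the $k$-th output, with $k$ uniform in $\{n,\dots,n+R-1\}$. Returning a random iterate is a standard device in optimization (e.g., Ghadimi & Lan, 2013).

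**Two-pass PSDP$_\infty(n,R,R')$.** This variation uses roll-in sampling. It first computes the output $\bar\sigma$ of PSDP$_\infty(n,R')$. It then runs PSDP$_\infty(n,R)$ afresh with one change: at iterations $k\le n$, the distribution $\nu$ is replaced by the law of the state after $n-k$ steps of $\bar\sigma$ started from $\nu$. Feeding PSDP with the state distributions of a reference policy is an idea of Bagnell et al. (2003).

## 3 Analysis

To cover all schemes at once, we bound from below the loss of everything that can be assembled from the operator's possible answers.

**Definition 1.** Fix one of the two kinds of sampling. A set $\Pi$ of policies is *$\epsilon$-complete* if, for every allowed $\rho$ and every $v\in[0,H]^{\mathcal S}$, some $\pi\in\Pi$ satisfies (1). An *instance* consists of a finite MDP, an optimal policy $\pi_*$, a distribution $\nu$ and an $\epsilon$-complete set $\Pi$. We define

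$$L_C(\sigma)=\sup_{\mu\ C\text{-covered}}\mu(v_*-v_\sigma),\qquad \mathcal L_R(\epsilon)=\sup_{\text{instances}}\ \ \inf_{R\text{-schedules }\sigma\text{ over }\Pi}L_C(\sigma),$$

where an empty supremum is $0$. We write $\mathcal L^{\rm fix}_R$ or $\mathcal L^{\rm roll}_R$ according to the sampling.

Completeness is a strong form of the richness assumption of Scherrer & Geist (2013), since we ask for it at every bounded $v$. On an instance, exact minimization of the left side of (1) over $\Pi$ is a valid operator. A lower bound on $\mathcal L_R$ therefore applies to every scheme that outputs an $R$-schedule of this operator's answers. The scheme may know the MDP, query any bounded functions, and use any amount of time and memory.

Table 1 collects our bounds.

| Sampling | Output | Lower bound | Upper bound | Scheme for the upper bound |
|---|---|---|---|---|
| fixed | $R=1$ | $(1-o(1))\,n_\epsilon$ | $n_\epsilon+1$ | PSDP$_\infty$ (Scherrer, 2014) |
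| fixed | finite $R$ | $\max\{1,(1-o(1))\,n_\epsilon/R\}$ | $2+n_\epsilon/R$ | PSDP$_\infty(n,R)$ |
| roll-in | $R=1$ | $(1-o(1))\,H$ | $H+1$ | two-pass |
| roll-in | finite $R$ | $\max\{1,(1-o(1))\,H/R\}$ | $2+H/R$ | two-pass |
| either | $R=\infty$ | $1$ | $1$ | PSDP$_\infty(n,R)$ |

**Table 1. Bounds on $\mathcal L_R(\epsilon)$, in units of $CH\epsilon$.** Here $n_\epsilon=\lceil\log(1/\epsilon)/\log(1/\gamma)\rceil$, which is about $H\log\frac1\epsilon$ for $\gamma$ near 1. The parameters $\gamma$ and $C>1$ are fixed and $\epsilon$ is small. The $o(1)$ terms vanish as $\epsilon\to0$, uniformly in $R$.

Our main result is the lower bound for fixed sampling.

**Theorem 1.** *Let $C>1$. Let $K,b\ge1$ be integers with $n=Kb\ge2$, and assume that*

$$2C\,n^{3K+1}\,\gamma^{-(n+b+1)}\,\epsilon\le\min(1,C-1). \tag{4}$$

*There is an instance for fixed sampling, with $n^3+1$ actions and at most $3n^{3K+1}$ states, on which every $R$-schedule $\sigma$ over $\Pi$ with $R$ finite satisfies*

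$$L_C(\sigma)\ge\frac{n-1}{R}\,CH\epsilon .$$

The theorem already applies when $\epsilon$ is polynomially small in $1/H$. For example, take $K=1$, $C\ge2$, $\gamma\ge\frac12$ and $n=\lceil\lambda H\rceil$ with $\lambda\ge1$. Since $\gamma^{-H}\le4$, condition (4) holds when $C\epsilon\le(\lambda H)^{-4}16^{-\lambda}/256$. Every deterministic schedule then has $L_C\ge\lambda CH^2\epsilon/2$, on an MDP with $O(\lambda^4H^4)$ states. Larger values of $K$ serve to obtain the sharp constant.

The instance confronts a schedule with a dilemma. Each policy has a *colour*, and it makes nearly all of its error at the end of a line of states reserved for that colour. If the schedule uses this colour at time $t$, then $\mu$ can place mass $t$ steps before the error. The lines are disjoint, so their coverage constraints do not compete, and each new colour costs about $CH\epsilon$. The schedule could avoid this by reusing colours. However, a second part of the MDP makes one repetition as costly as $n$ distinct colours, while using only a fraction $1/(n+1)$ of the error budget.

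The upper bounds are as follows. The case $R=1$ of part (i) is the bound of Scherrer (2014).

**Theorem 2.** *For every MDP, every operator satisfying (1) and all integers $n,R,R'\ge1$:*

*(i) the output of PSDP$_\infty(n,R)$ satisfies*
$$L_C\le\Big(1+\frac{n-1}R\Big)CH\epsilon+\gamma^{n+1}H;$$

*(ii) the output of two-pass PSDP$_\infty(n,R,R')$ satisfies*
$$L_C\le\Big(2+\frac{n-1}{R'}+\frac{H-1}R\Big)CH\epsilon+2\gamma^{n+1}H.$$

Together the two theorems give the exact asymptotics.

**Corollary 1.** *For fixed $\gamma$, $C>1$ and finite $R$, as $\epsilon\to0$,*

$$\mathcal L^{\rm fix}_R(\epsilon)\ \sim\ \frac{C\,\epsilon\,\log(1/\epsilon)}{R\,(1-\gamma)\log(1/\gamma)}.$$

*Moreover, $\mathcal L^{\rm fix}_\infty(\epsilon)=\mathcal L^{\rm roll}_\infty(\epsilon)=CH\epsilon$ whenever $C\epsilon\le\gamma\min(1,C-1)$.*

Thus the two bounds in (2) cannot be merged for deterministic schedules. Under fixed sampling, such schedules do not even admit a simultaneous guarantee of the form $f(C_{\pi_*},\gamma)\,\epsilon$ with $f$ nondecreasing in $C_{\pi_*}$. Randomization does merge the two bounds. By Table 1, a loss $O(CH\epsilon)$ is possible if and only if $R=\Omega(n_\epsilon)$. For $\gamma$ near 1, this amounts to about $\log_2H+\log_2\log\frac1\epsilon$ random bits, drawn once.

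We now turn to roll-in sampling. With $R=1$ and $R'=n=n_\epsilon$, Theorem 2(ii) gives a deterministic schedule with loss $O(CH^2\epsilon)$ after $3n_\epsilon-1$ calls. This is the order of the guarantee of CPI, with no logarithm. The remaining factor $H$ is necessary.

**Theorem 3.** *Fix $\gamma$, $C>1$ and $\delta\in(0,1)$. For all sufficiently small $\epsilon$, there is an instance for roll-in sampling on which every $R$-schedule $\sigma$ over $\Pi$ with $R$ finite satisfies*
$$L_C(\sigma)\ge(1-\delta)\,CH^2\epsilon/R.$$

This instance is much larger than that of Theorem 1. Its size is exponential in a polynomial of $H$, $1/\gamma$ and $1/\delta$, and $\epsilon$ must be correspondingly small.

The closest earlier lower bounds concern particular algorithms under max-norm errors. Bertsekas & Tsitsiklis (1996, Example 6.4), Scherrer & Lesner (2012) and Lesner & Scherrer (2013) use chains on which the errors are timed against the iterations. Our lines borrow this idea of timing. In our examples, the operator's range is fixed in advance and the timing is done by $\mu$, which is what allows a bound for all schemes.

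Xie & Jiang (2020, Appendix B) separate per-step from occupancy-based constants on an uncontrolled chain. That example compares the constants and does not bound an achievable loss. More recently, Krishnamurthy et al. (2025) showed that PSDP and CPI fail without completeness, and Sherman et al. (2025) improved the convergence rate of CPI. Xi & Xie (2026) settled the horizon dependence of the sample complexity of fitted Q-iteration under all-policy coverage. We know of no earlier proof that the logarithm in (2) is necessary, even for PSDP$_\infty$ itself.

## 4 An Adaptive Opponent

The lower bounds above rely on one output having to serve every covered $\mu$. If $\mu$ is known, one can keep the best of the $R$ schedules in Theorem 2(i). We now show that, against an opponent, most of the loss persists even when $\mu$ is known and randomization is free.

Suppose that after each action an opponent picks a move $o$ from a finite set, and that the next state is drawn from $P(\cdot|s,a,o)$. The opponent sees all states and actions so far, but not the future of the schedule. We set

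$$T_\pi v(s)=r(s)+\gamma\min_oP(\cdot|s,\pi(s),o)\,v$$

and define $T$, $v_*$, $\pi_*$ and (1) from these operators.

We call $\mu$ *$C$-covered* if $d_{\pi_*,\mu}\le C\nu$ against every strategy of the opponent. This is a one-sided form of the unilateral coverage of Cui & Du (2022). The loss of a random schedule is $\mu v_*$ minus its expected return against the worst opponent. Non-stationary schemes for games were studied by Pérolat et al. (2016).

**Theorem 4.** *Consider this model under fixed sampling.*

*(i) From every $C$-covered $\mu$, the $n$-th output of PSDP$_\infty$ loses at most $nCH\epsilon+\gamma^{n+1}H$.*

*(ii) Let $C>1$, and let the integers $m,n\ge2$ satisfy $(m+n)\,C\gamma^{-(n+1)}\epsilon\le\min(1,C-1)$. There exist a game, a distribution $\nu$, a $C$-covered $\mu$, and an operator whose answers may depend on earlier calls, with the following property. The operator answers any $m$ successive calls within error $\epsilon$, and every random schedule of its answers loses, from $\mu$, at least*

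$$\frac{CH\epsilon}{2}\left(\frac{n-1}{\log_2m}-\frac12\right).$$

Fix $\gamma$ and $C$. If $\log m=o(\log\frac1\epsilon)$, we may take $n\sim n_\epsilon$, so the loss cannot be $O(\epsilon)$. If $m$ is polylogarithmic in $1/\epsilon$, the bound of PSDP$_\infty$ is optimal up to a factor $O(\log\log\frac1\epsilon)$.

## 5 Discussion, Summary and Future Work

We have accounted for the whole gap between the two guarantees of PSDP$_\infty$. When the guarantee must hold for all covered initial distributions, a deterministic schedule costs a factor of order $H$ even with roll-in sampling. With fixed sampling it costs a further factor $\log\frac1\epsilon$. A single random draw among about $H\log\frac1\epsilon$ schedules removes both factors, and the resulting order $CH\epsilon$ is optimal.

The results have three limits.

- The lower bounds concern schedules. They do not apply to controllers that choose among stored policies according to the state, or that play actions which no stored policy proposes.
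- In MDPs, the cost of determinism concerns guarantees that are simultaneous over $\mu$. It disappears for a single known $\mu$, as noted in Section 4.
- Our instances use many actions. In Theorem 1 their number is polylogarithmic in $1/\epsilon$ for fixed $\gamma$. We do not know whether the logarithm remains necessary with two actions.

The factor $\log m$ between the two parts of Theorem 4 also remains open.

## Appendix A. Proofs for Table 1

We write $h=\gamma H$, $P_*=P_{\pi_*}$, $\Gamma=\sum_{i\ge0}(\gamma P_*)^i$ and $[N]=\{1,\dots,N\}$. A distribution $\mu$ is $C$-covered if and only if $\mu\Gamma\le CH\nu$.

### Upper bounds (Theorem 2)

**(i)** Let $e_k=Tv_{k-1}-T_{\pi_k}v_{k-1}$, so that $e_k\ge0$ and $\nu e_k\le\epsilon$. Rewards are nonnegative, so the $k$-th output has value at least $v_k$. We have $v_*-v_0\le h$ and

$$v_*-v_k\le\gamma P_*(v_*-v_{k-1})+e_k. \tag{5}$$

Hence $v_*-v_k\le\sum_{j=1}^k(\gamma P_*)^{k-j}e_j+\gamma^kh$.

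Average this inequality over $k\in\{n,\dots,n+R-1\}$. For each $j$, every power of $\gamma P_*$ multiplies $e_j$ at most once. The output $\sigma$ therefore satisfies

$$v_*-v_\sigma\le\Gamma f+\gamma^nh,\qquad\text{where } f=\frac1R\sum_{j=1}^{n+R-1}e_j\ge0. \tag{6}$$

Multiply by $\mu$, and use $\mu\Gamma\le CH\nu$ and $\nu f\le(n+R-1)\epsilon/R$.

**(ii)** The first pass gives (6) for $\bar\sigma$, with $\nu f\le(1+\frac{n-1}{R'})\epsilon$. Denote by $v'_k$ and $e'_k$ the values and errors of the second pass.

For a fixed schedule $\sigma$, let $\sigma[t]$ be its tail from time $t$. For $t<n$,

$$v_{\sigma[t]}-v'_{n-t}\le\gamma P_{\sigma^t}\,(v_{\sigma[t+1]}-v'_{n-t-1})+e'_{n-t}.$$

Unroll this inequality and average over $\sigma\sim\bar\sigma$. With $\bar P_t=\mathbb E[P_{\sigma^0}\cdots P_{\sigma^{t-1}}]$, we get

$$v_{\bar\sigma}-v'_n\le g+\gamma^nh,\qquad\text{where } g=\sum_{t<n}\gamma^t\bar P_t\,e'_{n-t}\ge0 .$$

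Iteration $n-t$ uses the distribution $\nu\bar P_t$, so $\nu g\le H\epsilon$. For $k\ge n$, inequality (5) applied to the second pass gives

$$v_*-v'_k\le(\gamma P_*)^{k-n}(\Gamma f+g)+\sum_{j=n+1}^k(\gamma P_*)^{k-j}e'_j+2\gamma^nh .$$

We have $(\gamma P_*)^i\Gamma\le\Gamma$ entrywise. The average over $k\in\{n,\dots,n+R-1\}$ is thus at most

$$\Gamma f+\frac1R\,\Gamma\Big(g+\sum_{j=n+1}^{n+R-1}e'_j\Big)+2\gamma^nh .$$

Multiplying by $\mu$ gives $CH\epsilon\big(1+\frac{n-1}{R'}+\frac{H+R-1}R\big)+2\gamma^nh$, as claimed. ∎

### Conventions for the lower bounds

Every example has two absorbing states, $\top$ and $\bot$. The reward is $0$ at $\bot$ and $1$ elsewhere. The policy $\pi_*$ never moves to $\bot$, so $v_*=H$ outside $\bot$. A trajectory that starts outside $\bot$ and is in $\bot$ at time $t+1$ loses at least $\gamma^th$.

An arrow $s\to s'$ denotes a deterministic transition. A state of *risk $q$* has a second action, *fall*, which leads to $\bot$ with probability $q$ and to the usual successor otherwise. At such a state, $Tv-T_\pi v\le qh$ for every $\pi$ and every $v\in[0,H]^{\mathcal S}$. Actions are duplicated where needed to obtain a common action set.

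We specify $\nu$ only on $\mathcal S^\circ=\mathcal S\setminus\{\top,\bot\}$, and put its remaining mass on $\top$.

**Lemma 1.** *Assume that $\eta=\nu(\mathcal S^\circ)$ satisfies $CH\eta\le\min(1,C-1)$. Let $\mu^\circ$ be a nonnegative measure on $\mathcal S^\circ$ with $\mu^\circ\Gamma\le CH\nu$ on $\mathcal S^\circ$. Then $\mu^\circ$ can be completed, by adding mass at $\top$, to a $C$-covered distribution $\mu$.*

*Proof.* Since $\mu^\circ\le\mu^\circ\Gamma$, the mass of $\mu^\circ$ is at most $CH\eta\le1$. Mass added at $\top$ does not affect the occupancy of $\mathcal S^\circ$. Finally, $d_{\pi_*,\mu}(\bot)=0$ and $d_{\pi_*,\mu}(\top)\le1\le C(1-\eta)$. ∎

It is enough to prove Theorems 1 and 3 for $R=1$. Indeed, an $R$-schedule gives probability at least $1/R$ to one of its schedules, and the losses of the others are nonnegative.

### Fixed sampling (Theorem 1)

Let $N=n^3$, $\epsilon_1=\frac n{n+1}\epsilon$ and $w=\epsilon_1/h$. A *colour* is a vector $c=(c_1,\dots,c_K)\in[N]^K$.

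**The MDP.** There are three kinds of lines.

- *Private lines.* For each colour $c$, there is a line $u^c_{n-1}\to\dots\to u^c_0\to\top$, with $\nu(u^c_i)=w\gamma^{-i}$. The state $u^c_0$ has risk $1$.

- *Approach lines.* For each $j\in[K]$, there are states $x^j_i$ for $0\le i<n-(j-1)b$, with $\nu(x^j_i)=nw\gamma^{-jb-i}$ and $x^j_i\to x^j_{i-1}$ for $i\ge1$. At $x^j_0$, action $a\in[N]$ leads to $y^{j,a}_1$. One further action, *spread*, leads to $y^{j,a}_1$ with $a$ uniform in $[N]$.

- *Memory lines.* For each $j\in[K]$ and $a\in[N]$, there is a line $y^{j,a}_1\to\dots\to y^{j,a}_{jb}\to\top$, with $\nu(y^{j,a}_\ell)=nw\gamma^{\ell-jb}/N$. For $(j-1)b<\ell\le jb$, the state $y^{j,a}_\ell$ has risk $\gamma^{jb-\ell}$.

The policy $\pi_*$ spreads at each $x^j_0$ and never falls. The number of states is at most $n^{3K+1}+Kn+Kn^4+2\le3n^{3K+1}$.

The three kinds of lines have total $\nu$-mass at most $n^{3K+1}w\gamma^{-n}$, $Kn^2w\gamma^{-n-b}$ and $Kn^2w\gamma^{-n}$, respectively. Since $2Kn^2\le n^{3K+1}$, we get $\eta\le2n^{3K+1}w\gamma^{-n-b}$. As $Hw\le\epsilon/\gamma$, condition (4) implies the assumption of Lemma 1.

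**The policies.** A policy *has colour $c$* if

- it plays $c_j$ at $x^j_0$, for every $j$;
- it falls at $u^c_0$;
- it falls at the $b$ risky states of the memory line $(j,c_j)$, for every $j$.

Its other actions are free. Let $\Pi$ be the set of all policies that have a colour.

**Completeness.** Given $v$, choose $c_j\in\arg\max_av(y^{j,a}_1)$ for each $j$. This action is greedy at $x^j_0$, because *spread* is an average of the other actions. Take a policy of colour $c$ that is greedy wherever it is free.

This policy errs only where it is forced to fall. The state $u^c_0$ contributes at most $wh=\epsilon_1$ to (1). At each of the $Kb=n$ forced memory states, the $\nu$-mass times the risk equals $nw/N$. Hence

$$\nu(Tv-T_\pi v)\le\epsilon_1+n\cdot\frac{nwh}N=\Big(1+\frac1n\Big)\epsilon_1=\epsilon .$$

**The loss.** Let $\sigma$ be a schedule over $\Pi$, and let $c^t$ be the colour of $\sigma^t$.

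*Case 1: the colours $c^0,\dots,c^{n-1}$ are distinct.* For each $t<n$, let $\mu^\circ$ put mass $CHw\gamma^{-t}$ on $u^{c^t}_t$. These states lie on distinct lines. For $i\le t$,

$$(\mu^\circ\Gamma)(u^{c^t}_i)=CHw\gamma^{-t}\gamma^{t-i}=CH\,\nu(u^{c^t}_i),$$

and $\mu^\circ\Gamma$ vanishes on the rest of $\mathcal S^\circ$. So Lemma 1 applies.

The trajectory from $u^{c^t}_t$ reaches $u^{c^t}_0$ at time $t$, and $\sigma^t$ falls there. The loss is therefore at least

$$\sum_{t<n}CHw\gamma^{-t}\cdot\gamma^th=nCH\epsilon_1 .$$

*Case 2: $c^s=c^t=c$ for some $0\le s<t<n$.* Let $\ell=t-s$ and $j=\lceil\ell/b\rceil\le K$. Then $s\le n-1-\ell<n-(j-1)b$, so the state $x^j_s$ exists. Let $\mu^\circ$ put mass $CHnw\gamma^{-jb-s}$ on it.

Under $\pi_*$, the trajectory is at $x^j_i$ at time $s-i$. It is at $y^{j,a}_k$ at time $s+k$ with probability $1/N$. So $\mu^\circ\Gamma=CH\nu$ on the visited states of $\mathcal S^\circ$, and Lemma 1 applies.

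Under $\sigma$, the trajectory is at $x^j_0$ at time $s$, where $\sigma^s$ plays $c_j$. At time $t$ it is either in $\bot$ or at $y^{j,c_j}_\ell$. The latter state has risk $\gamma^{jb-\ell}$, and $\sigma^t$ falls there. The loss is therefore at least

$$CHnw\gamma^{-jb-s}\cdot\gamma^{jb-\ell}\cdot\gamma^th=nCH\epsilon_1 .$$

In both cases, we conclude from $n\epsilon_1=\frac{n^2}{n+1}\epsilon\ge(n-1)\epsilon$. ∎

### Roll-in sampling (Theorem 3)

The previous instance is not complete for roll-in sampling. A scheme could force a colour through $v$ and then concentrate $\rho$ on its memory lines. We need a mark that a policy can recognize but that no bounded $v$ can control. The device below is in the spirit of undetectable backdoors (Goldwasser et al., 2022), though it is elementary and unconditional.

Choose $n\ge2$ with $\gamma^n\le\delta/2$, and an integer $M\ge2(n+H)H\gamma^{-n}/\delta$. Let

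$$\epsilon_1=\frac{\epsilon}{1+\delta/2},\qquad w=\frac{\epsilon_1}h,\qquad p=H\gamma^{-n}w.$$

**The marks.** Let $Y=[M]^{\mathbb Z_M}$ be the set of words over $[M]$ indexed by $\mathbb Z_M$. A colour is now a pair $c=(a,i)\in Y\times\mathbb Z_M$. For $0\le\ell\le M$, let $Q_{c,\ell}$ be the uniform distribution on the words that agree with $a$ at the $\ell$ positions $i,i-1,\dots,i-\ell+1$. Define

$$Q_c=\frac1M\sum_{\ell=1}^MQ_{c,\ell},\qquad D_c=\{y\in Y:y_i=a_i\}.$$

Then $Q_c(D_c)=1$.

For $\theta\in[M]$, let $c[\theta]=(a',i+1)$, where $a'$ is $a$ with its letter at position $i+1$ replaced by $\theta$. The $M$ sets $D_{c[\theta]}$ are disjoint. Averaging over $\theta$ makes position $i+1$ uniform, so $\frac1M\sum_\theta Q_{c[\theta],\ell}=Q_{c,\ell-1}$ for $1\le\ell\le M$. Summing over $\ell$ gives

$$Q_c-\frac1M\sum_\theta Q_{c[\theta]}=\frac{Q_{c,M}-Q_{c,0}}M. \tag{7}$$

**The MDP.**

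- Each colour $c$ has a private line $u^c_{n-1}\to\dots\to u^c_0\to\top$. Each of its $n$ states has $\nu$-mass $w$, and $u^c_0$ has risk $1$.
- There is one line $x_{n-1}\to\dots\to x_0$, whose states have $\nu$-mass $p$ each. At $x_0$ the actions are the colours, and action $c$ draws the next state from $Q_c$.
- Each $y\in Y$ is a state of risk $1$, with $y\to y$.

The policy $\pi_*$ plays a fixed colour $c_*$ at $x_0$ and never falls. On $Y$ we set $\nu=Hp\,Q_{c_*}$. The mass $\eta$ is proportional to $\epsilon$, so the assumption of Lemma 1 holds for small $\epsilon$.

A policy has colour $c$ if it plays $c$ at $x_0$ and falls on $D_c\cup\{u^c_0\}$. Let $\Pi$ be the set of all policies that have a colour.

**Completeness.** Every roll-in distribution $\rho$ satisfies $\rho(u^c_0)\le w$, because $\nu$ is constant along each private line. It also satisfies $\rho(\{x_0\}\cup Y)\le(n+H)p$, because no transition enters $\{x_0,\dots,x_{n-1}\}\cup Y$ from outside.

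Given $v$, let $c$ be a greedy action at $x_0$. Let $\pi_\theta$ have colour $c[\theta]$ and be greedy wherever it is free. We average its error over $\theta$.

- At $x_0$, the average error is at most $h/M$, by (7).
- At each $y\in Y$, it is at most $h/M$, because the sets $D_{c[\theta]}$ are disjoint.
- On the private lines, each $\pi_\theta$ has $\rho$-weighted error at most $wh$.

Hence

$$\frac1M\sum_\theta\rho(Tv-T_{\pi_\theta}v)\le wh+\frac{(n+H)ph}M\le\Big(1+\frac\delta2\Big)\epsilon_1=\epsilon,$$

and some $\pi_\theta$ satisfies (1).

**The loss.** Suppose first that the colours $c^0,\dots,c^{n-1}$ of a schedule are distinct. Put mass $CHw$ on each $u^{c^t}_t$. Lemma 1 applies, and the loss is at least

$$\sum_{t<n}CHw\gamma^th=(1-\gamma^n)\,CH^2\epsilon_1.$$

Otherwise $c^s=c^t=c$ for some $s<t<n$. Put mass $CHp$ on $x_s$. Then $\mu^\circ\Gamma\le CHp$ on the line and $\mu^\circ\Gamma\le CHp\cdot HQ_{c_*}$ on $Y$, so Lemma 1 applies. From time $s+1$ on, the state lies in $D_c\cup\{\bot\}$, and $\sigma^t$ falls on $D_c$. The loss is at least $CHp\gamma^th\ge CH^2\epsilon_1$.

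We conclude from $(1-\gamma^n)\epsilon_1\ge\frac{1-\delta/2}{1+\delta/2}\,\epsilon\ge(1-\delta)\epsilon$. ∎

### Corollary 1 and the remaining entries

**The lower bound $CH\epsilon$.** Take a single state $u\to\top$ of risk $1$, with $\nu(u)=\epsilon/h$. Let $\Pi$ contain only the policy that falls. This set is complete for both kinds of sampling, since $\rho(u)\le\nu(u)$. If $C\epsilon\le\gamma\min(1,C-1)$, Lemma 1 allows the mass $CH\epsilon/h$ at $u$. Every random schedule over $\Pi$ then loses $CH\epsilon$.

**The sharp constant.** Fix $K$, and let $b$ be the largest integer that satisfies (4). As $\epsilon\to0$,

$$(K+1)\,b\log\tfrac1\gamma+(3K+1)\log(Kb)=\log\tfrac1\epsilon+O(1).$$

So $n=Kb\sim\frac K{K+1}n_\epsilon$. Since $K$ is arbitrary, Theorem 1 gives $\mathcal L^{\rm fix}_R(\epsilon)\ge(1-o(1))\,n_\epsilon CH\epsilon/R$, uniformly in $R$.

**The upper entries.** On any instance, the schemes of Section 2 can be run with an operator that takes its values in $\Pi$.

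- For fixed sampling, apply Theorem 2(i) with $n=n_\epsilon$, so that $\gamma^{n+1}H\le CH\epsilon$.
- For $R=\infty$, let $R\to\infty$ and then $n\to\infty$ in Theorem 2(i).
- For roll-in sampling, let $R'\to\infty$ and then $n\to\infty$ in Theorem 2(ii). ∎

## Appendix B. Proof of Theorem 4

### Upper bound

By induction, the $n$-th output earns at least $v_n$ against every opponent. Let $P_k$ be the transition matrix of $\pi_*$ against the moves that attain the minimum in $T_{\pi_*}v_{k-1}$. Then (5) holds with $P_k$ in place of $P_*$. Hence

$$v_*-v_n\le\sum_{i<n}\gamma^iP_nP_{n-1}\cdots P_{n-i+1}\,e_{n-i}+\gamma^nh .$$

Coverage against the opponent who plays these moves in turn gives $\gamma^i\mu P_n\cdots P_{n-i+1}\le CH\nu$ for each $i<n$. The claim follows. ∎

### Lower bound

We keep the conventions of Appendix A. Let $\epsilon_1=\epsilon/2$, $w=\epsilon_1/h$ and $\beta=CHw\gamma^{-n}$. Choose an integer $N\ge mn\beta h/(C\epsilon_1)$.

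**The game.** It has two parts.

- There are states $y_1,\dots,y_N$, with $\mu(y_a)=n\beta/N$ and $\nu(y_a)=n\beta/(CN)$. At each of them, action $a\in[N]$ leads to $y_a$, and *fall* leads to $\bot$. The policy $\pi_*$ stays in place.

- For each $j\in[m]$, there are states $z^j_0,\dots,z^j_{n-1}$ and a state $u^j\to\top$ of risk $1$. We set $\mu(z^j_0)=\beta$, $\nu(z^j_t)=w\gamma^{t-n}$ and $\nu(u^j)=w$. At $z^j_t$, the controller's action is a label in $[m]$ that has no effect on the transition. The opponent then waits or fires. Waiting leads to $z^j_{t+1}$, with $z^j_n=\top$. Firing leads to $u^j$ with probability $\gamma^{n-t-1}$, and to $\top$ otherwise.

The opponent has no influence elsewhere. The remaining masses of $\mu$ and $\nu$ are placed on $\top$.

**Coverage.** By assumption, $(m+n)\beta\le\min(1,C-1)$. We have $\mu(\mathcal S^\circ)=(m+n)\beta$ and $\nu(\mathcal S^\circ)\le(m+n)\beta/C$. So both distributions are well defined, and $C\nu(\top)\ge1$.

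Under $\pi_*$ and any opponent, the expected discounted numbers of visits to $y_a$, $z^j_t$ and $u^j$ are at most $Hn\beta/N$, $\beta\gamma^t$ and $\beta\gamma^n$, respectively. Each of these equals $CH$ times the $\nu$-mass of the state. Thus $\mu$ is $C$-covered.

**The operator.** At the $j$-th call, with argument $v$, the operator picks $a_j\in\arg\max_av(y_a)$. It returns a policy $\pi_j$ that

- plays the label $j$ at every $z$-state;
- falls at $u^j$ and at $y_{a_1},\dots,y_{a_j}$;
- plays the better of $a_j$ and *fall* at the other $y$-states;
- is greedy at the other $u$-states.

Its error is at most $wh+mh\cdot n\beta/(CN)\le\epsilon$.

**The opponent.** The opponent draws $D\in[1,m]$ with density $1/(D\ln m)$. On line $j$, it fires the first time it sees a label that is at most $j+D$. Choosing a scale at random in this way is an idea from selective prediction (Drucker, 2013; Qiao & Valiant, 2019).

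This strategy does not depend on the schedule. It therefore suffices to bound the loss of each fixed schedule $(\pi_{J_0},\pi_{J_1},\dots)$ against it.

*Case 1: $J_{t-1}\le J_t$ for some $1\le t\le n$.* A trajectory started at a $y$-state is, at time $t$, either in $\bot$ or at $y_{a_{J_{t-1}}}$. The policy $\pi_{J_t}$ falls there. The loss is at least $n\beta\gamma^nh=nCH\epsilon_1$, which exceeds the claimed bound.

*Case 2: $J_0>J_1>\dots>J_n$.* Let $g_t=J_{t-1}-J_t\ge1$, so that $g_1+\dots+g_n<m$. Fix $t\in\{2,\dots,n\}$ and consider the line $j=J_t$.

If $g_t\le D<g_t+g_{t-1}$, the opponent fires on this line exactly at time $t-1$. The trajectory then reaches $u^j$ at time $t$ with probability $\gamma^{n-t}$, and $\pi_{J_t}$ falls there. This costs $\beta\gamma^{n-t}\gamma^th=CH\epsilon_1$. The event on $D$ has probability $\log_2(1+g_{t-1}/g_t)/\log_2m$.

The lines $J_t$ are distinct, so these costs add. Using $1+x\ge2\sqrt x$ and telescoping,

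$$\sum_{t=2}^n\log_2\Big(1+\frac{g_{t-1}}{g_t}\Big)\ge n-1+\frac12\log_2\frac{g_1}{g_n}\ge n-1-\frac12\log_2m .$$

The loss is therefore at least $CH\epsilon_1\big(\frac{n-1}{\log_2m}-\frac12\big)$. ∎
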